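# Volumes of Projections Govern the Regret of Smooth Convex Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saha and Tewari (2011) showed that a learner who sees one value of each adversarially chosen $H$-smooth convex loss can keep its regret to order $(H\nu d^2\mathcal D^2)^{1/3}T^{2/3}$. Here $d$, $\mathcal D$ and $\nu$ are the dimension, diameter and barrier parameter of the action set $K$. We replace $\nu d^2\mathcal D^2$ by a quantity $\Gamma(K)$ defined through the volumes of the projections of $K$. It is always $O(d^2\mathcal D^2)$ and is often polynomially smaller. On every convex body, our algorithm has expected regret $(H\Gamma(K))^{1/3}T^{2/3}+d\sqrt T$ up to logarithmic factors, and we prove a lower bound with the same coefficient. Combined with recent upper bounds for nonsmooth losses, this determines the minimax regret, up to logarithmic factors, on every isotropic body whenever the first of the two terms is the larger.

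## 1 INTRODUCTION

Many sequential decision problems reveal only the cost of the decision actually taken. Bandit online convex optimization (bandit OCO) is a basic model of this situation. On each of $T$ rounds a learner picks a point of a convex body $K\subset\mathbb R^d$ and sees the value of an unknown convex loss at that point. Its *regret* compares its total loss with that of the best fixed point.

Kleinberg (2004) and Flaxman et al. (2005) obtained regret of order $T^{3/4}$. For smooth losses, Saha and Tewari (2011) lowered the exponent to $2/3$ by exploring on the Dikin ellipsoid of a self-concordant barrier. Later work reached $\sqrt T$ without smoothness, at a higher price in the dimension (Bubeck et al., 2017; Lattimore, 2020). That price now stands at $d^{3/2}$ (Bakhtiari et al., 2026; mt0-svg, 2026; He and Zhang, 2026).

These results settle the exponent of $T$ in fixed dimension. They do not say what smoothness is worth when the horizon is polynomial in $d$. The answer must depend on $K$, and this paper identifies the relevant feature of $K$.

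### 1.1 Our Contributions

Let $P_E$ be the orthogonal projection onto a subspace $E$, and define

$$v_k(K)=\max_{\dim E=k}\operatorname{vol}_k(P_EK)^{1/k},\qquad \Gamma(K)=\max_{1\le k\le d}k^3\,v_k(K)^2 .\tag{1}$$

First, we give an algorithm with regret $\widetilde O\big((H\Gamma(K))^{1/3}T^{2/3}+d\sqrt T\big)$ on every convex body (Theorem 5). For example, take $H=1$ and let $K$ be the set of positive semidefinite matrices of trace one. The bound is then $\widetilde O(\sqrt d\,T^{2/3})$ for $T\ge d^3$. It is polynomially smaller than every earlier bound known to us for $d^3\le T\ll d^6$, and it is optimal throughout that range.

Second, we prove a lower bound with the same $\Gamma(K)$, on every body and against an oblivious adversary (Theorem 6). For isotropic bodies we obtain the minimax rate, which depends on the body only through its dimension and volume (Corollary 7).

## 2 PRELIMINARIES

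We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball and $\mathbb S$ for its boundary. The letter $G$ denotes a standard Gaussian vector of the appropriate dimension, and $c$ denotes positive universal constants. Throughout, $H>0$, $T\ge4$ and $L=\log(3dT)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\widetilde O$ hide universal constants and fixed powers of $L$.

By the Paley–Zygmund inequality, in $\mathbb R^k$,

$$\Pr(\|G\|^2\ge k/4)\ge 3/16 .\tag{2}$$

### 2.1 Convex Bodies and Log-Concave Measures

A convex body is a compact convex set with nonempty interior. We call it *isotropic* if its uniform distribution has covariance $\sigma^2I$ for some $\sigma>0$. Its *Gaussian width* is $w(K)=\mathbb E\max_{x\in K}\langle G,x\rangle$. Linear contractions do not increase the width.

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. We use two results from convex geometry.

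**Lemma 1** (Bizeul and Klartag, 2025, Theorem 1.5 and (10)). *There is $\kappa=c\log(2d)\ge1$ with the following property. If $X$ is a log-concave random vector in $\mathbb R^k$, $k\le d$, with mean zero and identity covariance, then $\mathbb EN(G)\le\kappa\,\mathbb EN(X)$ for every gauge $N$.*

**Lemma 2** (Milman, 2015; see Bizeul and Klartag, 2025, Corollary 1.7). *If the uniform distribution on a convex body $K\subset\mathbb R^k$ has identity covariance, then $w(K)\le c\,k\log^2(2k)$.*

### 2.2 Self-Concordant Barriers

We use the standard notion of a $\nu$-self-concordant barrier (Saha and Tewari, 2011, Definition 3). Its defining differential inequalities are preserved by linear changes of variable, by sums and by multipliers of size at least one. The parameters add and multiply accordingly.

The *entropic barrier* $R_K$ is the Legendre transform of $\theta\mapsto\log\int_Ke^{\langle\theta,x\rangle}dx$.

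**Lemma 3** (Bubeck and Eldan, 2015; Chewi, 2023). *For a convex body $K\subset\mathbb R^k$, the function $R_K$ is a $k$-self-concordant barrier. For each $x\in\operatorname{int}K$, some log-concave density on $K$ has mean $x$ and covariance $\nabla^2R_K(x)^{-1}$.*

**Lemma 4** (Abernethy et al., 2012). *Let $R$ be a $\nu$-self-concordant barrier for $K$. Put $x_t=\arg\min_x\{\eta\sum_{s<t}\langle g_s,x\rangle+R(x)\}$ and $M_t=\nabla^2R(x_t)^{-1}$. Suppose $\eta^2g_t^\top M_tg_t\le1/16$ for all $t$. Then, for $x_\star\in K$ and $\tilde x=(1-1/T)x_\star+x_1/T$,*

$$\sum_{t=1}^T\langle g_t,x_t-\tilde x\rangle\le2\eta\sum_{t=1}^Tg_t^\top M_tg_t+\frac{\nu\log T}{\eta}.$$

### 2.3 Bandit Online Convex Optimization and Regret

Let $\mathcal F(K,H)$ be the class of convex functions $f:K\to[-1,1]$ whose gradient is $H$-Lipschitz on $K$. Other ranges follow by rescaling $f$ and $H$.

The adversary fixes $f_1,\dots,f_T\in\mathcal F(K,H)$ in advance. On round $t$ the learner plays $y_t\in K$ and observes only $f_t(y_t)$. Its expected regret is

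$$\mathbb E\sum_{t=1}^Tf_t(y_t)-\min_{x_\star\in K}\sum_{t=1}^Tf_t(x_\star).$$

The minimax value of this quantity is denoted $\mathfrak R_T(K,H)$.

## 3 KNOWN RATES AND THE SHAPE OF THE ACTION SET

Apart from the trivial bound $2T$, three upper bounds are relevant. We omit logarithms.

1. Saha and Tewari (2011) obtain $(H\nu d^2\mathcal D^2)^{1/3}T^{2/3}$. When $H$ is so small that their exploration radius is capped at one, their analysis gives $d\sqrt{\nu T}$ instead.
2. Obozov et al. (2027, Theorem 36) obtain $\sqrt d\,T^{3/4}$ for bounded convex losses on every convex body.
3. Bakhtiari et al. (2026) obtain $d^{3/2}\sqrt T$ for bounded convex losses on every convex body.

The last two bounds and the trivial one can be summarized as

$$\mathfrak R_T(K,H)\lesssim U_d,\qquad\text{where } U_k=\min\{T,\ \sqrt k\,T^{3/4},\ k^{3/2}\sqrt T\}.\tag{3}$$

Lower bounds of order $d^{3/2}\sqrt T$ for general convex losses at long horizons are due to mt0-svg (2026) and to Peng and Wu, as reported by He and Zhang (2026) and Obozov et al. (2027). For smooth losses on the Euclidean ball, Obozov et al. (2027, Theorem 2) prove a query lower bound which shows that $(dT)^{2/3}$ is optimal while it is below $d^{5/4}\sqrt T$. They also report work of Loginov et al. in which a fixed smooth function on the $\ell_1$ ball is minimized with a number of queries nearly linear in $d$.

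To compare $\Gamma(K)$ with the first bound, apply Urysohn's inequality to $P_EK$. It gives $v_k(K)\le c\,w(K)/k$, so

$$\Gamma(K)\le c\,d\,w(K)^2\le c\,d^2\mathcal D^2 .\tag{4}$$

If $K$ is isotropic with covariance $\sigma^2I$, Lemma 2 gives $w(K)\lesssim d\sigma$, and Lemma 8(c) below gives $\sigma\lesssim v_d(K)$. Together with (1) and (4), this yields

$$\Gamma(K)\asymp d\,w(K)^2\asymp d^3\sigma^2\asymp d^3\operatorname{vol}(K)^{2/d}\qquad(K\text{ isotropic}).\tag{5}$$

The table compares the coefficients of $H^{1/3}T^{2/3}$, up to logarithms and using the usual barriers. The first five bodies are isotropic in their affine hulls, by symmetry.

| Body of dimension $d$ | $\nu$ | $(\nu d^2\mathcal D^2)^{1/3}$ | $\Gamma(K)^{1/3}$ |
|---|---|---|---|
| Euclidean unit ball | $1$ | $d^{2/3}$ | $d^{2/3}$ |
| Cube $[0,1]^d$ | $d$ | $d^{4/3}$ | $d$ |
| Probability simplex | $d$ | $d$ | $d^{1/3}$ |
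| Trace-one positive semidefinite matrices | $\sqrt d$ | $d^{5/6}$ | $d^{1/2}$ |
| Doubly stochastic matrices | $d$ | $d^{7/6}$ | $d^{2/3}$ |
| Ellipsoid with semi-axes $i^{-3/4}$ | $1$ | $d^{2/3}$ | $d^{1/6}$ |

## 4 ALGORITHM AND MAIN RESULTS

This section describes the algorithm and states the guarantees. The proofs follow in Section 5.

As in Saha and Tewari (2011), we pass a one-point gradient estimate to the full information method of Lemma 4. We change the barrier, and also the size and shape of the exploration.

**The barrier.** Put $E_0=\mathbb R^d$. While $k_j=\dim E_j\ge1$, make the following definitions.

- $K_j=P_{E_j}K$, and $S_j$ is the covariance of the uniform distribution on $K_j$.
- $E_{j+1}$ is the span of eigenvectors for the $\lfloor k_j/2\rfloor$ largest eigenvalues of $S_j$.
- $F_j$ is the orthogonal complement of $E_{j+1}$ in $E_j$.

This gives $q=1+\lfloor\log_2d\rfloor$ mutually orthogonal spaces $F_j$ that span $\mathbb R^d$. Define

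$$R(x)=\sum_{j=0}^{q-1}\frac d{k_j}R_{K_j}(P_{E_j}x),\qquad W=8\kappa\sum_{j=0}^{q-1}\sqrt{\frac{k_j}d}\;w(P_{F_j}K).\tag{6}$$

The first summand of $R$ blows up at $\partial K$, and the others are bounded below. By Lemma 3, $R$ is therefore a $\nu$-self-concordant barrier for $K$ with $\nu=qd$.

> **Algorithm 1**
>
> Parameters: $a,b,\eta>0$ and the barrier $R$ of (6).
>
> **for** $t=1$ to $T$ **do**
> 1. $x_t\leftarrow\arg\min_x\ \eta\sum_{s<t}\langle g_s,x\rangle+R(x)$ and $M_t\leftarrow\nabla^2R(x_t)^{-1}$.
> 2. $A_t\leftarrow\sqrt d\,\big(aM_t^{-1}+bM_t^{-1/2}\big)^{-1/2}$.
> 3. Draw $u_t$ uniformly from $\mathbb S$.
> 4. If $x_t+A_tu_t\in K$, play $y_t=x_t+A_tu_t$ and set $g_t\leftarrow d\,(f_t(y_t)-1)A_t^{-1}u_t$.
> 5. Otherwise play $y_t=x_t$ and set $g_t\leftarrow0$.

The exploration ellipsoid can be nearly $\sqrt d$ times larger than the Dikin ellipsoid. It need not lie in $K$, but almost all of its surface does. Subtracting one from the loss gives the resulting boundary error a favorable sign. The term $M_t^{-1/2}$ balances bias against variance separately in each direction.

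Bubeck and Eldan (2015) observed, for linear losses, that the entropic barrier permits exploration beyond the Dikin ellipsoid. Obozov et al. (2027) use the same barrier for their nonsmooth bound. Estimates like Lemma 1 are used to position $K$ by Fokkema et al. (2024) and Bakhtiari et al. (2026), whereas we apply it at every iterate. The halving of dimensions in (6) is in the spirit of the volume estimates of Milman and Pisier (1987).

Write $\Phi=(H\Gamma(K))^{1/3}T^{2/3}$.

**Theorem 5.** *Let $K\subset\mathbb R^d$ be any convex body. With the parameters in (8), the expected regret of Algorithm 1 against any sequence in $\mathcal F(K,H)$ is at most*

$$c\,L^4\,\Phi+c\,L^{5/2}\,d\sqrt T .$$

**Theorem 6.** *Let $K\subset\mathbb R^d$ be any convex body, and let $k$ attain the maximum defining $\Gamma(K)$. If $K$ is isotropic, one may take $k=d$ instead. If $\Phi\ge k\sqrt T$, then*

$$\mathfrak R_T(K,H)\gtrsim\min\{\Phi,U_k\}.$$

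Thus $\mathfrak R_T(K,H)\asymp\Phi$ on every body whenever $d\sqrt T\le\Phi\le U_k$. Combining the two theorems with (3) and (5) gives the following.

**Corollary 7.** *If $K$ is isotropic and $H\operatorname{vol}(K)^{2/d}\sqrt T\ge1$, then*

$$\mathfrak R_T(K,H)\asymp\min\Big\{T,\ \ d\,\big(H\operatorname{vol}(K)^{2/d}\big)^{1/3}T^{2/3},\ \ \sqrt d\,T^{3/4},\ \ d^{3/2}\sqrt T\Big\}.$$

## 5 PROOFS

### 5.1 Geometric Lemmas

**Lemma 8.** *Let a log-concave density on a convex body $K\subset\mathbb R^k$, $k\le d$, have mean $x$ and covariance $\Sigma$. Put $N(v)=\inf\{\lambda>0:v\in\lambda(K-x)\}$. Then:*

*(a) $\Pr\big(N(Q^{1/2}G)>\kappa(1+3r)\big)\le e^{-r^2/2}$ whenever $0\preceq Q\preceq\Sigma$ and $r\geq0$;*

*(b) $\operatorname{tr}\Sigma^{1/2}\le8\kappa\,w(K)$;*

*(c) $(\det\Sigma)^{1/(2k)}\le2\kappa\operatorname{vol}(K)^{1/k}$.*

*Proof.* A gauge $F$ with Lipschitz constant $\Lambda$ dominates $\max\{\langle p,\cdot\rangle,0\}$ for some $p$ of norm $\Lambda$. Hence $\Lambda\le\sqrt{2\pi}\,\mathbb EF(G)$. The Gaussian Poincaré inequality then gives $\mathbb EF(G)^2\le8(\mathbb EF(G))^2$.

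Since $N\le1$ on $K-x$, Jensen's inequality and Lemma 1 give

$$\mathbb EN(Q^{1/2}G)\le\mathbb EN(\Sigma^{1/2}G)\le\kappa .$$

So $N(Q^{1/2}\,\cdot)$ is $3\kappa$-Lipschitz, and Gaussian concentration proves (a).

The support function $h$ of $K-x$ is a gauge with $\mathbb Eh(G)=w(K)$. By Cauchy–Schwarz,

$$\operatorname{tr}\Sigma^{1/2}=\mathbb E\langle G,\Sigma^{1/2}G\rangle\le\mathbb E\big[h(G)N(\Sigma^{1/2}G)\big]\le8\kappa\,w(K),$$

which is (b).

By Markov's inequality, $x+\Sigma^{1/2}G/(2\kappa)$ lies in $K$ with probability at least $1/2$. Its density is at most $(2\kappa)^k(2\pi)^{-k/2}(\det\Sigma)^{-1/2}$. Since $(2\pi)^{k/2}\ge2$, (c) follows. ∎

Projections of log-concave densities are log-concave. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of the uniform distribution on some $P_EK$. Projecting onto the top $n$ eigenvectors and applying (c), we get

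$$(\lambda_1\cdots\lambda_n)^{1/(2n)}\le2\kappa\,v_n(K)\qquad(1\le n\le\dim E).\tag{7}$$

**Lemma 9.** *For $x\in\operatorname{int}K$, the matrix $M=\nabla^2R(x)^{-1}$ satisfies $M\preceq\nabla^2R_K(x)^{-1}$ and*

$$\operatorname{tr}M^{1/2}\le W\le c\,L^5\sqrt{\Gamma(K)/d}.$$

*Proof.* Let $\Sigma_j=\nabla^2R_{K_j}(P_{E_j}x)^{-1}$, an operator on $E_j$. By (6),

$$M^{-1}\succeq\frac d{k_j}P_{E_j}\Sigma_j^{-1}P_{E_j}.$$

Thus $\sqrt{d/k_j}\,\Sigma_j^{-1/2}P_{E_j}M^{1/2}$ is a contraction, and so is its transpose. This gives $P_{E_j}MP_{E_j}\preceq(k_j/d)\Sigma_j$. The case $j=0$ is the first claim.

Apply the triangle inequality for the nuclear norm to $M^{1/2}=\sum_jP_{F_j}M^{1/2}$:

$$\operatorname{tr}M^{1/2}\le\sum_j\operatorname{tr}\big[(P_{F_j}MP_{F_j})^{1/2}\big]\le\sum_j\sqrt{\frac{k_j}d}\operatorname{tr}\big[(P_{F_j}\Sigma_jP_{F_j})^{1/2}\big].$$

By Lemma 3, $P_{F_j}\Sigma_jP_{F_j}$ is the covariance of a log-concave density on $P_{F_j}K$. Lemma 8(b) therefore bounds the last sum by $W$.

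To bound $W$, let $n=\lfloor k_j/2\rfloor+1$ and let $s_j^2$ be the $n$-th largest eigenvalue of $S_j$. The body $P_{F_j}K$ is the image of $S_j^{-1/2}K_j$ under $P_{F_j}S_j^{1/2}$, a map of norm $s_j$. Lemma 2 gives $w(P_{F_j}K)\le cL^2s_jk_j$. By (7) and (1),

$$s_j\le2\kappa\,v_n(K)\le2\kappa\,(2/k_j)^{3/2}\sqrt{\Gamma(K)}.$$

Substituting these two bounds into (6) finishes the proof. ∎

### 5.2 Proof of Theorem 5

Set

$$a=4\kappa^2\big(1+3\sqrt{2\log(6dT)}\big)^2,\quad b=\Big(\frac{H^2WT}{\nu\log T}\Big)^{1/3},\quad V=ad+bW,\quad\eta=\sqrt{\frac{\nu\log T}{8VT}}.\tag{8}$$

We show that the expected regret is at most

$$7\,(H\nu W^2\log T)^{1/3}T^{2/3}+6\sqrt{ad\nu T\log T}+10.\tag{9}$$

The theorem then follows from Lemma 9, since $a\le cL^3$ and $\nu\le cdL$. If $T<8d\nu\log T$, the middle term of (9) exceeds $2T$ and there is nothing to prove. So assume $T\ge8d\nu\log T$.

Let $\mathbb E_t$ and $\Pr_t$ condition on the rounds before $t$. We first check that

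$$\Pr\nolimits_t(x_t+A_tu_t\notin K)\le\delta:=\frac1{dT}.\tag{10}$$

The matrix $Q=aA_t^2/d$ satisfies $Q\preceq M_t\preceq\nabla^2R_K(x_t)^{-1}$. By Lemma 3, Lemma 8(a) applies at $x_t$. Write $u_t=G/\|G\|$, which is independent of $\|G\|$. If $N(A_tu_t)>1$ and $\|G\|\ge\sqrt d/2$, then $N(Q^{1/2}G)>\sqrt a/2$. This last event has probability at most $1/(6dT)$, so (2) gives (10).

Also, $A_t^2\preceq(d/b)M_t^{1/2}$, so

$$\mathbb E_t\|A_tu_t\|^2=\operatorname{tr}(A_t^2)/d\le W/b.\tag{11}$$

Fix $x_\star\in K$ and let $\tilde x$ be as in Lemma 4. Convexity gives $f_t(\tilde x)-f_t(x_\star)\le2/T$. The expected regret against $x_\star$ is therefore at most $2+(A)+(B)+(C)$, where

$$\begin{aligned}
(A)&=\mathbb E\sum_t\big[f_t(y_t)-f_t(x_t)\big],\\
(B)&=\mathbb E\sum_t\big[f_t(x_t)-f_t(\tilde x)+\langle g_t,\tilde x-x_t\rangle\big],\\
(C)&=\mathbb E\sum_t\langle g_t,x_t-\tilde x\rangle .
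\end{aligned}$$

**Bounding (A).** Consider the event that both points $x_t\pm A_tu_t$ lie in $K$. On it,

$$f_t(y_t)-f_t(x_t)\le\langle\nabla f_t(x_t),A_tu_t\rangle+\tfrac H2\|A_tu_t\|^2 .$$

The event is symmetric under $u_t\mapsto-u_t$, so the linear term integrates to zero over it. Its complement has probability at most $2\delta$, and there the difference is at most $2$. By (11),

$$(A)\le\frac{HWT}{2b}+4.\tag{12}$$

**Bounding (B).** We adapt the divergence theorem argument of Flaxman et al. (2005) to an ellipsoid that crosses $\partial K$. Condition on the past and put

$$K'=A_t^{-1}(K-x_t),\qquad\phi(v)=f_t(x_t+A_tv)-1\in[-2,0],\qquad z=A_t^{-1}(\tilde x-x_t)\in K'.$$

Let $\Omega=K'\cap\mathbb B$. Its boundary has two parts. On $\mathbb S\cap K'$, the outer normal at almost every point $u$ is $u$ itself. On $Z=\partial K'\cap\operatorname{int}\mathbb B$, call the outer normal $n(v)$. Since $0$ and $z$ belong to the convex set $K'$,

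$$\langle n(v),v\rangle\ge0\quad\text{and}\quad\langle n(v),z\rangle\le\langle n(v),v\rangle\qquad(v\in Z).\tag{13}$$

Divide volume and surface measure by $\operatorname{vol}(\mathbb B)$, so that $\mathbb B$ has mass $1$ and $\mathbb S$ has mass $d$. The divergence theorem for the field $v\mapsto v$ gives

$$d\,|\Omega|=d\,\Pr\nolimits_t(u_t\in K')+\int_Z\langle n,v\rangle .$$

With (10), (13) and $|\Omega|\le1$, this shows that $|\Omega|\ge1-\delta$ and $\int_Z\langle n,v\rangle\le d\delta$.

Now apply the divergence theorem to the field $v\mapsto\phi(v)z$. The flux through $\mathbb S\cap K'$ equals $\mathbb E_t\langle g_t,\tilde x-x_t\rangle$. Using $-2\le\phi\le0$ and (13),

$$\mathbb E_t\langle g_t,\tilde x-x_t\rangle=\int_\Omega\langle\nabla\phi,z\rangle+\int_Z|\phi|\,\langle n,z\rangle\le\int_\Omega\langle\nabla\phi,z\rangle+2d\delta .$$

For $v\in\Omega$, convexity and then smoothness give

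$$\langle\nabla\phi(v),z\rangle\le\phi(z)-\phi(v)+\langle\nabla\phi(v),v\rangle\le\phi(z)-\phi(0)+\tfrac H2\|A_tv\|^2 .$$

The average of $\|A_tv\|^2$ over $\mathbb B$ is at most its average over $\mathbb S$. Integrating over $\Omega$ and using (11), we obtain

$$\mathbb E_t\langle g_t,\tilde x-x_t\rangle\le f_t(\tilde x)-f_t(x_t)+\frac{HW}{2b}+(2d+2)\delta .$$

Summing over $t$,

$$(B)\le\frac{HWT}{2b}+4.\tag{14}$$

**Bounding (C).** The matrices $A_t$ and $M_t$ commute, so

$$g_t^\top M_tg_t\le4d\;u_t^\top\big(aI+bM_t^{1/2}\big)u_t .$$

By Lemma 9, the matrix in parentheses has trace at most $V$. The right side is therefore at most $4dV$, and its conditional mean is at most $4V$. In particular,

$$\eta^2g_t^\top M_tg_t\le\frac{d\nu\log T}{2T}\le\frac1{16}.$$

Lemma 4 applies and gives

$$(C)\le8\eta VT+\frac{\nu\log T}\eta\le6\sqrt{ad\nu T\log T}+6\sqrt{bW\nu T\log T}.\tag{15}$$

**Putting it together.** With $b$ as in (8), both $HWT/b$ and $\sqrt{bW\nu T\log T}$ equal $(H\nu W^2\log T)^{1/3}T^{2/3}$. Adding (12), (14) and (15) proves (9). ∎

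### 5.3 Proof of Theorem 6

The adversary centers a smooth loss at a random walk that moves too quickly to be tracked. It then deletes those tangent planes of the loss that are large at the walk's endpoint. This makes the endpoint good on every round, while the learner is unlikely to notice any change. The idea of hiding a minimizer in this way comes from Bakhtiari et al. (2025), and it also underlies the lower bound of mt0-svg (2026).

**Lemma 10.** *Let $K\subset\mathbb R^n$ be a convex body, and let $s>0$ satisfy $\Pr(sG\notin K)\le T^{-3}$. Put $\gamma=sn/w(K)$. Let $J\le T$ be a positive integer such that $J=1$ or $J\le2^{-25}n/\log T$. Then*

$$\mathfrak R_T(K,H)\ge c\min\Big\{\frac{\gamma T}{\sqrt J},\ \frac{Hs^2nT}J,\ n\sqrt{JT}\Big\}.$$

*Proof.* Since $\Pr(sG\in K)>1/2$, the origin lies in $K$. Moreover, by Cauchy–Schwarz,

$$w(K)\ge s\,\mathbb E\big[\|G\|^2\mathbf 1\{sG\in K\}\big]\ge sn\big(1-\sqrt3\,T^{-3/2}\big)\ge sn/2,$$

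so $\gamma\le2$. Set

$$\tau=\frac s{\sqrt J},\qquad\ell=\min\Big\{\frac{\sqrt n}{16\,w(K)},\ 4H\tau\sqrt n,\ \frac{\sqrt{nJ/T}}{2^{14}\,\tau}\Big\},\qquad\varepsilon=2^{-11}\ell\tau\sqrt n .$$

It suffices to prove $\mathfrak R_T(K,H)\ge\varepsilon T/2$.

**The losses.** Let $\mu_0=0$ and $\mu_j=\mu_{j-1}+\tau G_j$ for $j\le J$, with independent standard Gaussians $G_j$. Define

$$\mathcal C=\Big\{p:\|p\|\le\ell,\ \max_{x,y\in K}\langle p,x-y\rangle\le\tfrac12\Big\},\qquad\mathcal C_j=\{p\in\mathcal C:\langle p,\mu_J-\mu_j\rangle\le\varepsilon\},$$

$$\psi(v)=\max_{p\in\mathcal C}\Big[\langle p,v\rangle-\frac{\|p\|^2}{2H}\Big],\qquad\psi_j(v)=\max_{p\in\mathcal C_j}\Big[\langle p,v\rangle-\frac{\|p\|^2}{2H}\Big].$$

These functions are convex, nonnegative and $\ell$-Lipschitz, and $\psi$ is even. In each case the gradient at $v$ is the maximizer, which is the projection of $Hv$ onto a convex set. So all of them are $H$-smooth.

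Let $\zeta_1,\dots,\zeta_T$ be independent with density $\rho(z)=2\cos^2(\pi z)\mathbf 1\{|z|\le1/2\}$. This density is continuously differentiable and has Fisher information $\int\rho'^2/\rho=4\pi^2$.

Split the rounds into $J$ consecutive phases of length at most $\lceil T/J\rceil$. If all $\mu_j$ lie in $K$, the adversary uses

$$f_t(x)=\psi_j(x-\mu_j)+\zeta_t\qquad(t\text{ in phase }j).$$

Otherwise it uses $f_t=0$ for all $t$. In the first case $0\le\psi_j(x-\mu_j)\le1/2$ on $K$. So in both cases the losses belong to $\mathcal F(K,H)$, and they are fixed before play. The definition of $\mathcal C_j$ gives

$$\psi_j(\mu_J-\mu_j)\le\varepsilon.\tag{16}$$

By conditioning on its random seed, we may assume the learner is deterministic. We first study an *ideal game*, in which the feedback in phase $j$ is $\psi(x-\mu_j)+\zeta_t$. Let $\bar y_t$ be the learner's actions in that game.

**Missing one step is costly.** By (2) and two applications of Markov's inequality, with probability at least $1/16$ we have

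$$n/4\le\|G\|^2\le16n\qquad\text{and}\qquad\max_{x,y\in K}\langle G,x-y\rangle\le32\,w(K).$$

On this event $p=\ell G/(4\sqrt n)$ belongs to $\mathcal C$. Since $\ell\le4H\tau\sqrt n$,

$$\psi(\tau G)\ge\|G\|^2\Big(\frac{\ell\tau}{4\sqrt n}-\frac{\ell^2}{32nH}\Big)\ge\frac{\ell\tau\sqrt n}{32}.$$

Hence $\mathbb E\psi(\tau G)\ge4\varepsilon$. The function $v\mapsto\mathbb E\psi(v-\tau G)$ is convex and even, so

$$\mathbb E\,\psi(v-\tau G)\ge4\varepsilon\qquad\text{for every }v\in\mathbb R^n.\tag{17}$$

**The step cannot be learned within its phase.** The argument is a variant of the van Trees method (Gill and Levit, 1995). Fix a round $t$ in phase $j$ and condition on all earlier phases. Put $\Delta=\tau G_j$. Let $o=(o_1,\dots,o_r)$ be the observations of phase $j$ before round $t$, so that $r\le T/J$.

Given $\Delta$, the density of $o$ is

$$\Lambda_o(\Delta)=\prod_{i=1}^r\rho\big(o_i-\psi(\xi_i-\Delta)\big).$$

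Here $\xi_i$ is the $i$-th action of the phase minus $\mu_{j-1}$, and it is a function of $o_1,\dots,o_{i-1}$.

Given $\Delta$, the score $\nabla\log\Lambda_o(\Delta)$ is a sum of $r$ martingale differences, each with second moment at most $4\pi^2\ell^2$. Also $\nabla\Lambda_o$ vanishes wherever $\Lambda_o$ does. Therefore

$$\int\|\nabla\Lambda_o(\Delta)\|\,do\le2\pi\ell\sqrt r .$$

Let $\phi_o(\Delta)=\psi(\xi_{r+1}-\Delta)$, and let $\Delta'$ be an independent copy of $\Delta$. For fixed $o$, the Gaussian covariance identity states that

$$\operatorname{Cov}\big(\phi_o(\Delta),\Lambda_o(\Delta)\big)=\tau^2\int_0^1\mathbb E\big\langle\nabla\phi_o(\alpha\Delta+\sqrt{1-\alpha^2}\,\Delta'),\nabla\Lambda_o(\Delta)\big\rangle\,d\alpha .$$

The right side is at least $-\tau^2\ell\,\mathbb E\|\nabla\Lambda_o(\Delta)\|$. Integrating over $o$ and using (17),

$$\mathbb E\,\psi(\bar y_t-\mu_j)=\int\mathbb E\big[\phi_o(\Delta)\Lambda_o(\Delta)\big]\,do\ge4\varepsilon-2\pi\tau^2\ell^2\sqrt{T/J}\ge3\varepsilon.\tag{18}$$

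The last step uses the third term in the definition of $\ell$.

**The two games agree.** The vector $p_t=\nabla\psi(\bar y_t-\mu_j)$ has norm at most $\ell$ and is independent of $\mu_J-\mu_j$. If $J=1$, then $p_t\in\mathcal C_j$ always. Otherwise,

$$\Pr(p_t\notin\mathcal C_j)\le\exp\Big(-\frac{\varepsilon^2}{2\ell^2s^2}\Big)=\exp\big(-2^{-23}n/J\big)\le T^{-3}.$$

Each $\mu_j$ has the law of $\sqrt{j/J}\,sG$, and $0\in K$, so $\Pr(\mu_j\notin K)\le T^{-3}$ as well.

Let $\mathcal G$ be the event that every $\mu_j$ lies in $K$ and every $p_t$ lies in the set $\mathcal C_j$ of its phase. Then $\Pr(\mathcal G^c)\le2T^{-2}$. Whenever $p_t\in\mathcal C_j$, we have $\psi_j(\bar y_t-\mu_j)=\psi(\bar y_t-\mu_j)$. By induction on $t$, the real and ideal games have the same actions and observations on $\mathcal G$.

**Putting it together.** Since $0\in K$, we have $\psi(\bar y_t-\mu_j)\le1/2+\ell\|\mu_j\|$. The $L^2$ norm of this quantity is at most $1/2+\gamma/16\le1$. By (18) and Cauchy–Schwarz,

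$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\psi(\bar y_t-\mu_j)\big]\ge3\varepsilon-\sqrt2/T .$$

On $\mathcal G$, compare the learner with $\mu_J$ and use (16). Off $\mathcal G$, the regret is at least $-2T$. This gives

$$\mathfrak R_T(K,H)\ge2\varepsilon T-\sqrt2-4/T\ge2\varepsilon T-3 .$$

Finally, $\mathfrak R_T(K,H)\ge1$. To see this, let $f_1$ be an affine function with range $[-1,1]$ multiplied by a random sign, and let the other losses vanish. The two bounds together give $4\,\mathfrak R_T(K,H)\ge2\varepsilon T$. ∎

We now prove the theorem by applying Lemma 10 to a linear image of $K$.

**Finding a wide projection.** Put $l=\lfloor k/2\rfloor$ and $n=l+1$. For a $k$-dimensional subspace $E$, let $S$ be the covariance of the uniform distribution on $P_EK$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. We claim that $E$ can be chosen so that $\sigma=\sqrt{\lambda_n}$ satisfies

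$$k^3\sigma^2\gtrsim\Gamma(K).\tag{19}$$

If $K$ is isotropic and $k=d$, this is (5). Otherwise, let $E$ attain $v_k=v_k(K)$. Gaussians maximize entropy for a given covariance, and $\sqrt{2\pi e}<5$, so

$$\sqrt{\det S}\ge(v_k/5)^k .$$

If $l\ge1$, the maximality of $k$ gives $v_l(K)\le(k/l)^{3/2}v_k\le6v_k$. By (7), $\sqrt{\lambda_1\cdots\lambda_l}\le(12\kappa v_k)^l$, and this also holds trivially for $l=0$. Hence

$$(v_k/5)^k\le(12\kappa v_k)^l\,\sigma^{k-l}.$$

Since $l\le k-l$, we get $\sigma\ge v_k/(300\kappa)$, which proves (19).

**Reducing to Lemma 10.** Translate $K$ so that $P_EK$ has its centroid at the origin. Let $E'$ be the span of the top $n$ eigenvectors of $S$, and set

$$\Pi=\sigma P_{E'}S^{-1/2}P_E .$$

This map is a contraction. So $f\circ\Pi\in\mathcal F(K,H)$ whenever $f\in\mathcal F(\Pi K,H)$. A learner on $K$ therefore yields a learner on $\Pi K$ with the same guarantee, and $\mathfrak R_T(K,H)\ge\mathfrak R_T(\Pi K,H)$.

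The body $\Pi K\subset E'$ supports a log-concave density with mean zero and covariance $\sigma^2I$. By Lemma 8(a), it satisfies the hypothesis of Lemma 10 with

$$s=\frac{\sigma}{\kappa(1+3\sqrt{6\log T})}.$$

By Lemma 2, $w(\Pi K)\lesssim\sigma k$, so $\gamma\gtrsim1$.

Given a real $J\in[1,\min\{k,T\}]$, apply Lemma 10 with the integer $\max\{1,\lfloor2^{-26}J/\log T\rfloor\}$. Using (19) and $H\Gamma(K)=\Phi^3/T^2$, we obtain

$$\mathfrak R_T(K,H)\gtrsim\min\Big\{\frac T{\sqrt J},\ \frac{\Phi^3}{k^2TJ},\ k\sqrt{JT}\Big\}.\tag{20}$$

**Choosing the number of phases.** Recall that $\Phi\ge k\sqrt T$. If $T\le k^2$, take $J=1$. All three terms of (20) are then at least $T\geq U_k$.

If $T>k^2$, let $B=\min\{\Phi,U_k\}$. Then $k\sqrt T\le B\le k^{3/2}\sqrt T$, so $J=B^2/(k^2T)$ lies in $[1,k]$. The three terms of (20) become $kT^{3/2}/B$, $\Phi^3/B^2$ and $B$. Each is at least $B$. ∎

## 6 DISCUSSION

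The coefficient of $T^{2/3}$ in smooth bandit OCO is controlled by the volumes of the projections of the action set, rather than by its diameter and barrier parameter. On isotropic bodies, Corollary 7 shows that the better of Algorithm 1 and the existing nonsmooth methods is optimal up to logarithms. The gain over those methods occurs at intermediate horizons. For fixed $K$ and $H$, the $\sqrt T$ algorithms eventually take over.

Two ranges remain open. When $\Phi<d\sqrt T$, our bound reduces to $d\sqrt T$. For linear losses this is the right order on the cube (Dani et al., 2007), but not on the simplex (Auer et al., 2002). For a body whose maximizing dimension $k$ in (1) is much smaller than $d$, our bounds match when $d\sqrt T\le\Phi\le U_k$, and this range is empty if $k<d^{2/3}$. Such bodies seem to call for a method that learns curvature in the few wide directions and relies on smoothness in the others.

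We have not optimized the logarithmic factors or analyzed the cost of computing the barrier.
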